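\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\out}{\mathit{out}}
\newcommand{\case}{\mathit{case}}

\title{A Trichotomy for State-Based Regression in Deterministic Domains\\
with Conditional Effects and Sensing Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

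\begin{document}
\maketitle

\begin{abstract}
We determine which deterministic conditional effects admit a sound and complete state-based regression with states of polynomial size. Effects are built from a fixed finite set of operations on a finite set of values, and sensors test conditions on at most $w$ fluents, for a fixed $w\ge2$. Every such language has one of three types. In the first, all compositions of effects have bounded degree over a single prime field. States of polynomial size then suffice, even with disjunctive initial states, and plan existence is PSPACE-complete. In the second, states must have superpolynomial size, and their size is bounded in terms of matching vector families. In the third, states must have exponential size and plan existence is NEXP-hard. For binary fluents the first type consists of the affine languages, and plan existence is always complete for PSPACE, NEXP, or EXPSPACE.
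\end{abstract}

\section{Introduction and Motivation}

A planner that searches forward must summarize what has happened so far. One that searches backward must summarize what the rest of the plan requires. A formulation of either search is \emph{state-based} when these summaries come from a fixed stock, so that they do not grow with the length of the plan.

Tuan, Baral, and Son \cite{TBS} gave a sound and complete state-based regression for STRIPS domains with sensing actions. Their states are sets of literals. They observed that planning is easier in their domains than in general, and they named the extension to conditional effects and disjunctive initial states as their main goal. Whether such an extension can keep its states small turns out to depend on the effects in a delicate way.

\begin{example}[The Locksmith]\label{ex:lock}
A locksmith faces a row of hidden pins, each up or down. She has two wheels, which she can reset to zero. She can also touch a pin with a wheel, and the wheel then advances one notch if the pin is up. She cannot see the wheels, but she can listen for a click that sounds when both are at zero.

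Suppose that the wheels have two and four notches. Everything she hears is then an equation of degree at most four modulo $2$, and a basis of these equations records all that she has learned about the pins. If the wheels have two and three notches, no polynomial number of bits can record it. If one wheel is replaced by a catch, which drops at the first raised pin and stays down until it is reset, she needs exponentially many bits.
\end{example}

The example raises two questions.
\begin{itemize}
\item For which conditional effects is there a sound and complete regression with states of polynomial size?
\item For the other effects, how large must the states be, and how hard is planning?
\end{itemize}

We study these questions for every finite language of deterministic effects over every finite set of values. Sensors may test any condition on $w$ fluents, for a fixed $w\ge2$, and plans may have any length. \emph{We show that the two obstacles in Example~\ref{ex:lock} are the only ones.} For problems with $n$ fluents, our contributions are the following.
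\begin{itemize}
\item States of polynomial size suffice if and only if the language expresses neither a latch (the catch above) nor counters modulo two different primes. Equivalently, all compositions of its effects have bounded degree over one prime field. The condition can be tested in polynomial time (Theorem~\ref{thm:degree}, Remark~\ref{rem:test}, Corollary~\ref{cor:iff}).
\item For these languages we give a regression whose states are vector spaces of polynomials. It is sound and complete for arbitrary initial formulas (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item Every other language either needs $2^{\Theta(n)}$ bits, or needs at least $\exp(\Omega(\log^2n/\log\log n))$ bits and at most $n^{O(1)}\MV_m(n^{O(1)})$ bits. Here $\MV_m(r)$ is the largest size of a matching vector family in $\ZZ_m^r$, and $m$ is determined by the language. When $w$ is at least the number of prime factors of $m$, there is a corresponding lower bound in terms of $\MV_m$ (Theorem~\ref{thm:main}).
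\item For binary fluents, the setting of \cite{TBS}, we determine the complexity of plan existence for every effect language. Sensing single fluents is enough for this result (Theorem~\ref{thm:binary}).
\end{itemize}

Section~\ref{sec:back} fixes the model, and Section~\ref{sec:types} analyzes effect languages. Section~\ref{sec:reg} presents the regression, and Section~\ref{sec:class} proves the classification. Earlier work and the sources of our techniques are discussed in Section~\ref{sec:rel}, and open questions in Section~\ref{sec:conc}.

\section{Background}\label{sec:back}

\subsection{Action and Plan Representation}

We fix a finite set $D$ of values, two of which are called $0$ and $1$, and a \emph{sensor width} $w\ge1$. We also fix an \emph{effect language} $\LL$, which is a finite set of operations on $D$ of arity at most $k$, where $k\ge2$. All implicit constants may depend on $D$, $\LL$, and $w$. A \emph{term} is built from variables, constants in $D$, and operations in $\LL$. We write $[\varphi]$ for the $0/1$ indicator of a condition $\varphi$.

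A planning problem is a tuple $P=\langle A,O,I,G\rangle$. Here $A=\{x_1,\dots,x_n\}$ is a set of fluents, and a \emph{world} is an element of $D^n$. A literal has the form $x=c$ or $x\ne c$. The initial condition $I$ is a propositional formula over literals, and the goal $G$ is a set of literals. Each action $a\in O$ has a set of literals $\Pre_a$ as its precondition and is of one of two kinds.
\begin{itemize}
\item A \emph{non-sensing action} makes simultaneous assignments $x:=u$ or $x:=f(u_1,\dots,u_r)$ to distinct fluents, where $f\in\LL$ and the $u$'s are fluents or constants. We write $a(s)$ for its result in the world $s$.
\item A \emph{sensing action} reveals the truth value of a condition $\varphi_a$ on at most $w$ fluents.
\end{itemize}
A \emph{conditional plan} is $[\,]$, or $a;c$ with $a$ non-sensing, or $a;\case(c_0,c_1)$ with $a$ sensing, where $c,c_0,c_1$ are conditional plans. The domains of \cite{TBS} arise when $D=\{0,1\}$, only constants are assigned, $I$ is a conjunction of literals, and fluents are sensed one at a time.

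\subsection{The Progression Function}

A \emph{knowledge state} is a set $K$ of pairs $(s,s')$, where $s\models I$ is a possible initial world and $s'$ is a current world. A set of literals \emph{holds} in $K$ if it holds in every such $s'$. An action is \emph{executable} in $K$ if its precondition holds. For non-sensing and sensing actions, respectively, put
\[
\Phi(a,K)=\{(s,a(s')):(s,s')\in K\},\qquad
\Phi_b(a,K)=\{(s,s')\in K:\varphi_a(s')=b\}.
\]

\begin{definition}[Solution]
The plan $[\,]$ \emph{succeeds} from $K$ if $G$ holds in $K$. The plan $a;c$ succeeds if $a$ is executable and $c$ succeeds from $\Phi(a,K)$. The plan $a;\case(c_0,c_1)$ succeeds if $a$ is executable and each $c_b$ succeeds from $\Phi_b(a,K)$. A \emph{solution} is a plan that succeeds from $K_I=\{(s,s):s\models I\}$.
\end{definition}

Every plan succeeds from the empty knowledge state. A knowledge state is \emph{reachable} if it arises from $K_I$ by executable actions. It then has the form
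\begin{equation}\label{eq:K}
K=\{(s,F(s)): s\models I,\ s\in S\},
\end{equation}
where $F$ is a tuple of term functions and $S\subseteq D^n$ is the solution set of the observations made so far. Each observation is a condition on the values of at most $w$ terms.

\subsection{The Size of a Regression State}

Our lower bounds should not depend on how states are written down. We therefore retain from \cite{TBS} only the requirements of soundness and completeness.

\begin{definition}[Regression System]
A \emph{regression system} for $P$ consists of a set $\Delta$ of \emph{p-states}, a set $\ext(\delta)$ of knowledge states for each $\delta\in\Delta$, and a set $\RR^*(c)\subseteq\Delta$ for each plan $c$.
\begin{itemize}
\item It is \emph{sound} if $c$ succeeds from $K$ whenever $\delta\in\RR^*(c)$ and $K\in\ext(\delta)$.
\item It is \emph{complete} if every reachable $K$ from which some plan succeeds lies in $\ext(\delta)$ for some plan $c$ and some $\delta\in\RR^*(c)$.
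\end{itemize}
\end{definition}

As in \cite{TBS}, a complete system need not recover every successful plan. Let $\rho(n)$ be the least number such that every problem with at most $n$ fluents has a sound and complete system with at most $2^{\rho(n)}$ p-states. Let $\kappa(n)$ be the least number such that every such problem has at most $2^{\kappa(n)}$ reachable knowledge states. Thus $\rho$ and $\kappa$ count the bits in a state for regression and for progression. Reachable knowledge states can themselves serve as p-states, so $\rho(n)\le\kappa(n)$.

\section{Three Types of Effect Languages}\label{sec:types}

\subsection{Latches, Counters, and Conjunctions}

Up to Theorem~\ref{thm:degree}, we let the parameters of a term range over a fixed non-empty set $X\subseteq D$. We always take $X=D$, except at one point in Lemma~\ref{lem:gates}.

\begin{definition}[Latch and Counter]
Let $t(y,\bar z)$ be a term, let $\bar a,\bar b$ be tuples over $X$, and let $c_0,c_1,\dots$ be values such that
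\[
t(c_H,\bar a)=c_H\quad\text{and}\quad t(c_H,\bar b)=c_{H+1}\qquad(H\ge0).
\]
These data form a \emph{latch} if $c_0\ne c_1=c_2=\cdots$. For a prime $q$, they form a \emph{$q$-counter} if $c_H=c_{H'}$ exactly when $H\equiv H'\pmod q$. We write $\Pi$ for the set of primes $q$ for which $\LL$ has a $q$-counter.
\end{definition}

A tuple of fluents in the role of $\bar z$ is a \emph{block}. It is \emph{off} when it holds $\bar a$ and \emph{on} when it holds $\bar b$. To \emph{step} a fluent $y$ by a block is to perform $y:=t(y,\bar z)$, which takes a constant number of assignments and auxiliary fluents.

\begin{definition}[Conjunctions]
The language $\LL$ \emph{computes conjunctions} if there are tuples $\bar a,\bar b$ and an algorithm that, given $\ell$, uses space $O(\ell)$ and prints a sequence of assignments and a literal with the following properties.
\begin{enumerate}[(i)]
\item The assignments use only $\ell$ blocks and a constant number of \emph{work fluents}. They write only to work fluents and initialize them before use. The literal concerns a work fluent.
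\item If each block is on or off, then the literal holds at the end exactly when all blocks are on.
\end{enumerate}
\end{definition}

A latch computes conjunctions: start at $c_0$, step by every block, test for $c_0$, and exchange the names on and off.

\begin{definition}[Types]
The language $\LL$ has \emph{type I} if it has no latch and $|\Pi|\le1$. It has \emph{type III} if it computes conjunctions. Otherwise it has \emph{type II}.
\end{definition}

A language of type II thus has no latch and has $|\Pi|\ge2$. We will see below that types I and III exclude each other.

Let $M$ be the monoid of maps $D\to D$ given by terms in one variable. The \emph{rank} of a map is the size of its image. Two maps are \emph{twins} if they are $t(\cdot,\bar a)$ and $t(\cdot,\bar b)$ for one term $t$ and tuples $\bar a,\bar b$ over $X$. This relation is reflexive, symmetric, and compatible with composition. For an idempotent $e\in M$, put
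\[
T_e=\{g\in eMe: g\text{ is a twin of }e\}.
\]
This is a monoid with identity $e$, and it is closed under conjugation by the units of $eMe$. An element of $eMe$ is determined by its restriction to $e(D)$, and it is a unit exactly when it has the rank of $e$.

\begin{lemma}[Twin Groups]\label{lem:twin}
Suppose that there is no latch. Then each $T_e$ is a group, and every prime dividing its order lies in $\Pi$. If $f,g\in eMe$ are twins and $f$ is a unit, then $g\in fT_e$.
\end{lemma}

\begin{proof}
Let $h$ be the idempotent power of an element of $T_e$. If $h\ne e$, choose $c_0\in e(D)$ with $c_1=h(c_0)\ne c_0$. Then $e$ fixes $c_0$ and $c_1$, while its twin $h$ sends both to $c_1$. This is a latch. Hence $h=e$, and $T_e$ is a group. An element of prime order $q$ has a cycle of length $q$ in $e(D)$, which gives a $q$-counter. Finally, $f^{-1}g$ is a twin of $f^{-1}f=e$.
\end{proof}

We also use the usual \emph{pumping} fact. A product of more than $|M|$ elements of a subsemigroup $E\subseteq M$ can be written as $ue'v$, with $u,v\in M$ and $e'\in E$ idempotent. Indeed, two prefixes $u$ and $ug$ coincide, and we may take for $e'$ the idempotent power of $g$.

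\subsection{Languages of Type I}

A function $X^n\to\FF_p$ has \emph{degree} at most $d$ if it is a sum of functions that each depend on at most $d$ variables. Fix $o\in X$. Every function has a unique expansion in the monomials $\prod_{i\in J}[x_i=c_i]$ with all $c_i\ne o$, and its degree is the largest $|J|$ that occurs.

For a sequence $\chi$ with values in an $\FF_p$-vector space, put $\nabla\chi(H)=\chi(H+1)-\chi(H)$. The binomial theorem gives
\begin{equation}\label{eq:nabla}
\nabla^{p^j}\chi(H)=\chi(H+p^j)-\chi(H).
\end{equation}

The next lemma adapts the description of the Rhodes radical in \cite{AMSV} to the twin relation, which need not be transitive.

\begin{lemma}\label{lem:simple}
Suppose that there is no latch and that $\Pi\subseteq\{p\}$. Then twins act identically on every simple $\FF_p[M]$-module $U$.
\end{lemma}

\begin{proof}
Choose an idempotent $e$ of least rank with $eU\ne0$. For $0\ne\xi\in eU$, the set $M\xi$ spans $U$, so $eMe\,\xi$ spans $eU$. Thus $eU$ is a simple module over $eMe$.

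The non-units of $eMe$ form an ideal, so their images of $eU$ span either $0$ or $eU$. In the second case, arbitrarily long products of non-units would act non-trivially. By pumping, so would an idempotent of smaller rank than $e$. Hence the non-units act as zero, and $eU$ is simple over the group of units.

By Lemma~\ref{lem:twin}, $T_e$ is a normal $p$-subgroup of this group. Its fixed vectors in $eU$ form a submodule. This submodule is non-zero, because the other orbits have size divisible by $p$. So $T_e$ acts trivially on $eU$.

Now let $f,g$ be twins and let $u,v\in M$. Then $eufve$ and $eugve$ are twins in $eMe$. Either both are non-units, or they differ by a factor in $T_e$. In both cases $eu(f-g)veU=0$. The spaces $veU$ span $U$, so $(f-g)U$ lies in $\{\xi:eu\xi=0\text{ for all }u\in M\}$. This is a proper submodule of $U$ and is therefore zero.
\end{proof}

\begin{theorem}[Degree Criterion]\label{thm:degree}
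For a prime $p$, the following are equivalent.
\begin{enumerate}[(a)]
\item There is no latch, and $\Pi\subseteq\{p\}$.
\item For every term $t$ and value $c$, the function $[t=c]$ on $X^n$ has degree less than $k^{|D|}$ over $\FF_p$.
\item The functions $[t=c]$ have bounded degree over $\FF_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Let $V$ be the $\FF_p$-vector space with basis $D$, and extend each operation of $\LL$ multilinearly to $V$. Each map in $M$ acts linearly on $V$ through its action on the basis. Take a composition series $V=V_0\supset V_1\supset\cdots$ of this module, continued by zeros, so that $V_{|D|}=0$. Lemma~\ref{lem:simple} gives
\begin{equation}\label{eq:flag}
(f-g)V_j\subseteq V_{j+1}\quad\text{for all twins }f,g.
\end{equation}

At every variable leaf of $t$, substitute $x_i=o+\sum_{c\in X\setminus\{o\}}[x_i=c]\,(c-o)$, and expand. In each summand, some leaves carry a difference $c-o$ and the others carry basis vectors. Call the former leaves \emph{marked}. The summand is a constant vector multiplied by one indicator for each marked leaf. It is therefore enough to prove that a term with at least $k^j$ marked leaves evaluates into $V_j$.

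We use induction on the term. The claim is trivial for $j=0$, and it is vacuous for a leaf when $j\ge1$. Otherwise, let $\xi$ be the value of a child of the root with the most marked leaves. If no other child has a marked leaf, then $\xi\in V_j$, and the value at the root is $f\xi$ for some $f\in M$. If another child has a marked leaf, we still have $\xi\in V_{j-1}$. Expand all the differences in the other children, leaving one of them to the last. The value at the root becomes a signed sum of vectors $(f-g)\xi$ with $f,g$ twins, and (\ref{eq:flag}) applies. This proves (b), and (b) implies (c).

Suppose that there is a latch or a $q$-counter with $q\ne p$. Start at $c_0$ and step by $p^j$ blocks, of which $H$ are on and the rest are off. The indicator of ending at $c_0$ is $\chi(H)=[c_H=c_0]$. View it as a polynomial in the $p^j$ on/off bits. By (\ref{eq:nabla}), its top coefficient is $\chi(p^j)-\chi(0)=-1$. Restricting blocks to be on or off cannot raise the degree, so (c) fails.
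\end{proof}

A conjunction of $\ell$ bits has degree $\ell$, so no language has both type I and type III.

\begin{remark}\label{rem:test}
Type I can be recognized in polynomial time from the tables of the operations. Call a map \emph{basic} if it arises by fixing all arguments but one of an operation in $\LL$. Put $V'_0=V$. Let $V'_{j+1}$ be the least subspace that is closed under basic maps and contains $(f-g)V'_j$ whenever $f,g$ are basic maps from the same operation and free position. Under (a) we have $V'_j\subseteq V_j$, so $V'_{|D|}=0$. Conversely, the induction above uses only such maps and differences, so $V'_{|D|}=0$ implies (b). It remains to compute these spaces for each prime $p\le|D|$.
\end{remark}

\begin{example}[The Locksmith -- continued]
Let $D=\ZZ_p^r$. Suppose that the $j$th coordinate of each operation is an affine function of the $j$th coordinates of its arguments, plus an arbitrary function of their earlier coordinates. By induction on $j$, all coordinates of all terms have bounded degree, so the language has type I. This covers addition in $\ZZ_4$, and with it the wheels with two and four notches.

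Addition in $\ZZ_6$ has a $2$-counter and a $3$-counter. It does not compute conjunctions: its terms are affine, so among any six blocks some non-empty set can be switched off without changing the result. It therefore has type II. The catch is the latch $y\vee z$, of type III.
\end{example}

\subsection{Languages of Type II}

We now show that in a language of type II the different primes do not feed into one another, except in a bounded final step. A \emph{gate} is a function $\gamma(\bar z)=t(\cdot,\bar z)$, given by a term $t(y,\bar z)$, all of whose values lie in one group $T_e$. We first bound the degree of gates and then reduce arbitrary terms to gates.

\begin{lemma}[Gates]\label{lem:gates}
Suppose that $\LL$ does not compute conjunctions. Then each $T_e$ is nilpotent. Let $\pi$ be its projection onto its Sylow $p$-subgroup $S$. The functions $[\pi(\gamma)=g]$, for gates $\gamma$ into $T_e$ and $g\in S$, have bounded degree over $\FF_p$.
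\end{lemma}

\begin{proof}
There is no latch, so $T_e$ is a group. Suppose that it is not nilpotent. Finite Engel groups are nilpotent \cite{Zorn}, so there are $g,h\in T_e$ for which none of the iterated commutators $[g,h,\dots,h]$ is $e$. As $h$ is a twin of $e$, the $i$th block can supply a map $h_i$ that is $h$ when the block is on and $e$ when it is off. The word $[g,h_1,\dots,h_\ell]$ equals $e$ unless all blocks are on, and it can be printed in space $O(\ell)$. Apply it to a work fluent holding a point of $e(D)$ that is moved when all blocks are on. This computes conjunctions, a contradiction.

For the second claim, let the operations of $\LL$ act pointwise on $M$, and identify each value with its constant map. The map $t(\cdot,\bar z)$ is then the value of $t(\mathrm{id},\bar z)$ in the algebra $M$. For $f\in M$, put $\out(f)=\pi(efe)$ if $efe\in T_e$, and $\out(f)=\bot$ otherwise. Write $f\equiv g$ if $\out(\tau(f))=\out(\tau(g))$ for every one-variable term $\tau$ with constants from $M$. This is a congruence, and $\out$ is constant on its classes.

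Apply Theorem~\ref{thm:degree} with $M/{\equiv}$ as the set of values and the classes of constant maps as $X$. If (a) holds, then (b) proves the claim. Otherwise $M/{\equiv}$ has a latch, or a $q$-counter with $q\ne p$, whose values are classes $C_0,C_1,\dots$. We show that $\LL$ then computes conjunctions.

Write each constant from $M$ as a term in $y$, and choose $f_0\in C_0$. We obtain a term $s$ over $D$ such that the recursion
\[
f_i(y)=s\bigl(y,f_{i-1}(y),\text{block }i\bigr)
\]
gives $f_\ell\in C_H$ whenever $H$ of the $\ell$ blocks are on and the rest are off. Since $C_0\ne C_1$, we can choose $\tau$ such that $\psi(H)=\out(\tau(C_H))$ satisfies $\psi(0)\ne\psi(1)$. For fixed $\ell\ge1$, the possible maps $e\,\tau(f_\ell)\,e$ are pairwise twins, and one of them lies in $T_e$. By Lemma~\ref{lem:twin} they all do. So $\psi$ takes its values in $S$.

Consider the group of sequences generated, under pointwise multiplication, by $\psi$ and the constant sequences in $S$. For each member $\chi$, the value $\chi(H)$ depends only on $C_H$. Moreover, $\chi(H)$ can be applied to a work fluent with $O(\ell)$ assignments and a constant number of work fluents. This follows from the recursion, because $\pi$ is a power map.

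Take a central series $S=S_0>S_1>\cdots$ with factors of order $p$. Among the non-constant members $\chi$ with $\chi(0)=e$, choose one with values in $S_j$ for the largest possible $j$. The sequences $\chi^p$ and $[\chi,g]$, for $g\in S$, start at $e$ and have values in $S_{j+1}$, so they are constant. Hence the values of $\chi$ lie in a central subgroup of exponent $p$, which we write additively.

The sequence $\chi$ has no period that is a power of $p$. For a latch, such a period would make it constant. For a counter it would do the same, together with the period $q$. By (\ref{eq:nabla}), for every $\ell$ there is thus an $H_0$ with $\nabla^\ell\chi(H_0)\ne0$. This value depends only on $C_{H_0}$, so we can take $H_0<|M|$ and find it in space $O(\ell)$. If $\beta_i$ indicates that block $i$ is on, then
\[
\sum_{J\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|J|}\,\chi\Bigl(H_0+\sum_{i\in J}\beta_i\Bigr)
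=\beta_1\cdots\beta_\ell\,\nabla^\ell\chi(H_0).
\]
We apply the summands in turn to a work fluent, using $H_0$ constant blocks for the offset. We start from a point of $e(D)$ moved by $\nabla^\ell\chi(H_0)$ and test whether it has moved. This computes conjunctions, which is the desired contradiction.
\end{proof}

A \emph{path} is a composition of \emph{links}. Each link is an operation of $\LL$ with one distinguished argument. Its other arguments are fresh variables, called \emph{side inputs}. Once all side inputs are fixed, the path computes a map in $M$.

\begin{lemma}[Paths]\label{lem:path}
If there is no latch, there is a constant $B$ with the following property. For every path one can select at most $B$ links, and at most $B$ gates in the side inputs, such that the computed map is determined by the side inputs of the selected links and the values of the selected gates.
\end{lemma}

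\begin{proof}
Assign to each path the set of maps that it can compute. This is a homomorphism from words of links to the finite semigroup of subsets of $M$. By Simon's factorization forest theorem \cite{Simon}, every word has a factorization tree of bounded height in which each inner node either has two children, or has children that all map to one idempotent of this semigroup.

We use induction on the height. Single links and binary nodes are immediate. In the remaining case the map is $f=f_1\cdots f_r$, and all $f_i$ range over one set $E$ with $EE=E$. The members of $E$ are pairwise twins, so $eEe\subseteq T_e$ for each idempotent $e\in E$. As $T_e$ is a group, every member of $E$ has rank at least that of $e$. By pumping, every member of $E$ also factors through some idempotent of $E$. So all members of $E$ have the same rank.

Fix an idempotent $e\in E$. By equality of ranks, $f$ has the image of $f_1$ and the kernel of $f_r$, the map $e$ is injective on that image, and $e(D)$ meets every class of that kernel. Hence $f$ is determined by $f_1$, $f_r$, and the gate $efe$. The inductive hypothesis applies to $f_1$ and $f_r$.
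\end{proof}

\begin{lemma}[Terms]\label{lem:terms}
If there is no latch, the value of every term is determined by a bounded number of its variables and a bounded number of gates in its variables.
\end{lemma}

\begin{proof}
Substituting terms into a gate gives a gate. We may therefore assume that the leaves of the term $t$ are distinct variables. For values $a,b$, write $a\sim b$ if all one-variable gates agree on them. This equivalence is preserved by $M$. A gate is unchanged when its arguments move within their classes, and the class of the value of a subterm is determined by a bounded number of gates.

Call a node of $t$ \emph{exposed} if, for some assignment to the leaves outside its subterm, there are values $a\sim b$ that give different outputs when placed at that node. The parent of an exposed node is exposed.

Apply Lemma~\ref{lem:path} to a path from the root to a leaf. Moving a side input of an unselected link within its class does not change the computed map. So only selected links have exposed side children, and the path has at most $B$ nodes with two or more exposed children. It follows that at most $k^B$ root-to-leaf paths cover all exposed nodes. Take at least one such path, and split the union into at most $k^B$ disjoint downward paths, each ending in a leaf.

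Call a subterm \emph{outer} if its root is outside this union and its parent is inside. For each outer subterm and each class that it attains, fix one assignment to its variables that attains the class. Given an assignment $s$, form $\hat s$ by resetting the outer subterms in this way, one at a time. Their roots are not exposed, so $t(\hat s)=t(s)$. No node changes its class in the process.

Now apply Lemma~\ref{lem:path} to each of the disjoint paths, working upward. The values at their tops under $\hat s$ are determined by the variables at their lower ends, by the selected gates, and by the classes of the outer subterms at selected links. These data are bounded in number, and they are the same under $s$ and $\hat s$.
\end{proof}

\begin{theorem}[Structure of Type II]\label{thm:structure}
If $\LL$ has type II, there is a constant $d$ such that the value of every term is determined by at most $d$ functions, each of degree at most $d$ over $\FF_p$ for some $p\in\Pi$.
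\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:terms}. A variable is determined by its indicators, which have degree one. By Lemma~\ref{lem:gates}, a gate is determined by the indicators of its Sylow components, and these have bounded degree. Their primes lie in $\Pi$ by Lemma~\ref{lem:twin}.
\end{proof}

\section{A State-Based Regression Formulation for Type I}\label{sec:reg}

In this section $\LL$ has type I, and $p$ is a prime with $\Pi\subseteq\{p\}$. An action may overwrite a fluent about which something has been learned. We therefore use variables $\bar z$ for the initial world, in addition to the variables $\bar x$ for the current one.

Let $\QQ$ be the $\FF_p$-span of all products of at most $w$ indicators $[t(\bar z,\bar x)=c]$. This space is closed under substituting terms for variables, and it contains the indicator of every condition on $w$ terms. By Theorem~\ref{thm:degree}, its members have degree less than $wk^{|D|}$. Hence $\dim\QQ\le n^{O(1)}$.

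A p-state is a subspace $W\subseteq\QQ$. It is stored as a basis of polynomials, in $n^{O(1)}$ bits. We put
\[
Z(W)=\{(s,s'):s\models I\text{ and }Q(s,s')=0\text{ for all }Q\in W\},\qquad
\ext(W)=\{K:K\subseteq Z(W)\}.
\]
For a set $L$ of literals, $\langle L\rangle$ is the span of the indicators of their negations, written in the variables $\bar x$.

\subsection{Regression Over Actions and Conditional Plans}

\begin{definition}[Regression -- Non-Sensing Action]
For a non-sensing action $a$, let
\[
\RR(a,W)=\{Q(\bar z,a(\bar x)):Q\in W\}+\langle\Pre_a\rangle .
\]
\end{definition}

This space can be computed in polynomial time by substitution and Gaussian elimination. Substitution appears to multiply the degree by $k$, but the result lies in $\QQ$, so the monomials of high degree cancel. By construction,
\begin{equation}\label{eq:wp}
K\in\ext(\RR(a,W))\iff a\text{ is executable in }K\text{ and }\Phi(a,K)\in\ext(W).
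\end{equation}

\begin{definition}[Regression -- Sensing Action]
For a sensing action $a$, let $\RR(a,W_0,W_1)$ be the set of p-states $W\supseteq\langle\Pre_a\rangle$ such that $\Phi_b(a,Z(W))\subseteq Z(W_b)$ for $b=0,1$.
\end{definition}

This rule involves a choice, and the two inclusions are a coNP condition. It includes the rule of \cite{TBS}: if $a$ senses a binary fluent $x$ and $W_b=\langle L_b\cup\{x=b\}\rangle$, then $\langle L_0\cup L_1\cup\Pre_a\rangle$ is one of its results.

\begin{definition}[Regression -- Conditional Plan]
Let $\RR^*([\,])=\{\langle G\rangle\}$ and $\RR^*(a;c)=\{\RR(a,W):W\in\RR^*(c)\}$. Let $\RR^*(a;\case(c_0,c_1))$ be the union of the sets $\RR(a,W_0,W_1)$ over all $W_0\in\RR^*(c_0)$ and $W_1\in\RR^*(c_1)$.
\end{definition}

\subsection{Soundness and Completeness}

\begin{theorem}[Soundness]\label{thm:sound}
If $W\in\RR^*(c)$ and $K\in\ext(W)$, then $c$ succeeds from $K$.
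\end{theorem}

\begin{proof}
We use induction on $c$. The empty plan is immediate, and (\ref{eq:wp}) handles non-sensing actions. For a sensing action, $W\supseteq\langle\Pre_a\rangle$ makes $a$ executable. Also $\Phi_b(a,K)\subseteq\Phi_b(a,Z(W))\subseteq Z(W_b)$, so each $c_b$ succeeds.
\end{proof}

\begin{lemma}[Progression]\label{lem:prog}
Every reachable $K$ equals $Z(W_K)$ for some p-state $W_K$. A description of $W_K$ of size $n^{O(1)}$ can be maintained in polynomial time per action.
\end{lemma}

\begin{proof}
Write $K$ as in (\ref{eq:K}). For each observation, take the indicator of the initial worlds that violate it. Let $Y\subseteq\QQ$ be the span of these indicators, and let $W_K$ be spanned by $Y$ and the functions $[x_i=c]-[F_i(\bar z)=c]$. Then $Z(W_K)=K$.

We store the polynomials $[F_i=c]$ and a basis of $Y$. Each new polynomial required by an action is a sum of boundedly many products of at most $\max(k,w)$ stored ones, and it again lies in $\QQ$.
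\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $c$ succeeds from a reachable $K$, then $K\in\ext(W)$ for some $W\in\RR^*(c)$.
\end{theorem}

\begin{proof}
We use induction on $c$. The empty plan is immediate, and (\ref{eq:wp}) handles non-sensing actions. For a sensing action, induction gives $W_b\in\RR^*(c_b)$ with $\Phi_b(a,K)\subseteq Z(W_b)$. Take $W=W_K+\langle\Pre_a\rangle$. Since $a$ is executable, $Z(W)=K$, and so $W\in\RR(a,W_0,W_1)$.
\end{proof}

\begin{proposition}\label{prop:pspace}
For type I, every solvable problem has a solution with $n^{O(1)}$ sensing actions on each branch, and plan existence is PSPACE-complete.
\end{proposition}

\begin{proof}
A sensing action with an empty outcome can be replaced by its other branch. Every remaining sensing action excludes an initial world, and so it enlarges the space $Y$ of Lemma~\ref{lem:prog}. This happens at most $\dim\QQ$ times on a branch.

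To decide solvability from $K$, guess non-sensing actions one at a time, keeping only the current description. Then either check the goal, or guess a sensing action with two non-empty outcomes and treat both recursively. Preconditions, goals, and emptiness are checked by enumerating initial worlds. The recursion has polynomial depth, so Savitch's theorem gives membership in PSPACE. Hardness holds already for classical STRIPS planning \cite{Bylander}.
\end{proof}

\section{Classification Results}\label{sec:class}

\subsection{Lower Bounds}

The lower bounds use the agent's knowledge as a write-once memory. Each cell of the memory is a world that can be ruled out without ruling out the other cells.

\begin{definition}[Test Family]
A \emph{test family} of size $N$ on $h$ hidden fluents consists of assignments $s_1,\dots,s_N$ to these fluents and of $N$ \emph{tests}. Test $j$ is a sequence of $2^{O(h)}$ assignments, together with a conjunction $\varphi_j$ of at most $w$ literals on work fluents. The assignments write only to a constant number of work fluents and initialize them before use. We require that test $j$, run on $s_i$, makes $\varphi_j$ true exactly when $i=j$. A sequence of families is \emph{uniform} if the tests can be printed in space $h^{O(1)}$.
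\end{definition}

A \emph{matching vector family} in $\ZZ_m^r$ is a list of pairs $(u_i,v_i)$ such that $\langle u_j,v_i\rangle=0$ exactly when $i=j$. Its largest possible length is $\MV_m(r)$. From now on, $m$ is the product of the primes in $\Pi$.

\begin{lemma}\label{lem:tests}
The following test families exist.
\begin{enumerate}[(1)]
\item For type III and $w\ge1$, uniform families with $N=2^\ell$ and $h=O(\ell)$.
\item For $|\Pi|\ge2$ and $w\ge2$, uniform families with $N=\ell^\ell$ and $h=\ell^{O(\sqrt\ell)}$.
\item For $w\ge|\Pi|\ge2$, families with $N=\MV_m(r)$ and $h=O(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use blocks $B_{i,0},B_{i,1}$ for $1\le i\le\ell$. In the assignment indexed by $v\in\{0,1\}^\ell$, the block $B_{i,v_i}$ is on and its partner is off. Test $u$ computes the conjunction of the blocks $B_{i,u_i}$.

(2) We use the construction of \cite{BBR,Grolmusz}. Take distinct $p,q\in\Pi$, and let $p',q'$ be their least powers greater than $\sqrt\ell$. Let $u,v\in\{1,\dots,\ell\}^\ell$ have Hamming distance $H$. Since $p'q'>\ell$, we have $u=v$ exactly when both $p'$ and $q'$ divide $H$. Moreover,
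\begin{equation}\label{eq:lucas}
\sum_{j<p'}(-1)^j\binom Hj\equiv[\,p'\text{ divides }H\,]\pmod p.
\end{equation}
Indeed, by Lucas's theorem the left side depends only on $H$ modulo $p'$, and for $H<p'$ it is $(1-1)^H$.

Give the $p$-counter a block for each pair $(J,z)$, where $J$ is a set of fewer than $p'$ positions and $z\in\{1,\dots,\ell\}^J$. In the assignment indexed by $v$, this block is on if $v|_J=z$ and off otherwise. Test $u$ starts the counter at $c_0$. For each $(J,z)$ with $z_i\ne u_i$ for all $i\in J$, it steps the counter by that block $(-1)^{|J|}\bmod p$ times. Exactly $\binom Hj$ of these blocks with $|J|=j$ are on. By (\ref{eq:lucas}), the counter ends at $c_1$ exactly when $p'$ divides $H$. Treat $q$ in the same way, and let $\varphi_u$ say that each counter is at its value $c_1$.

(3) For each $p\in\Pi$ and each of the $r$ coordinates, use $p-1$ blocks. In $s_i$ they hold that coordinate of $v_i$ modulo $p$, in unary. Test $j$ steps the $p$-counter by each block as many times as the corresponding coordinate of $u_j$. The condition $\varphi_j$ says that all the counters are back at $c_0$, which means that $\langle u_j,v_i\rangle=0$ in $\ZZ_m$.
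\end{proof}

We restrict the order of actions by a \emph{controller}. This is a nondeterministic program whose configuration is kept in control fluents with known values. Each transition is an action, which may also make an assignment to a work fluent or require further literals. A sensor is enabled at given configurations by a precondition on the control fluents. The goal is that the controller has declared success.

A controller with $2^{O(h)}$ configurations needs only $O(h)$ control fluents, with one action per transition. A controller that runs in polynomial space can instead be encoded in polynomial time, as in Bylander's simulation of Turing machines \cite{Bylander}. In that encoding the machine writes the name of the next assignment, literal, or sensor in fixed cells, and there is an action for each of the polynomially many names.

\begin{lemma}[Write-Once Memory]\label{lem:memory}
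Take a test family of size $N\ge2$ on $h$ hidden fluents, and let $N'=\lfloor N/2\rfloor$. For every CNF formula $\Psi$ in variables $X_1,\dots,X_{N'}$, there is a problem $P_\Psi$, whose initial condition is a conjunction of literals, with the following properties.
\begin{enumerate}[(1)]
\item $P_\Psi$ is solvable if and only if $\Psi$ is satisfiable.
\item If $\Psi=\bigwedge_iX_i$, every solution has a branch with at least $N'$ sensing actions.
\item If $\Psi=\bigwedge_i(X_i\vee\neg X_i)$, every sound and complete regression system has at least $2^{N'}$ p-states.
\end{enumerate}
In (2) and (3), $O(h)$ fluents suffice. If the family is uniform and the clauses of $\Psi$ are printed by an algorithm using space $\sigma$, input included, then $P_\Psi$ can be built in time $(h+\sigma)^{O(1)}$.
\end{lemma}

\begin{proof}
Give each of the $2N'$ propositional literals $\lambda$ its own test, with condition $\varphi_\lambda$ and assignment $s_\lambda$. Add \emph{index fluents}, each read as a bit according to whether it is $0$. Let every index name a clause, and let every clause have an index. The hidden and index fluents are initially unknown, and all others are known. The controller has three phases.
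\begin{itemize}
\item For $i=1,\dots,N'$, it chooses $\lambda\in\{X_i,\neg X_i\}$, runs test $\lambda$, and enables the sensor $\varphi_\lambda$. It may then declare success, with precondition $\varphi_\lambda$. Alternatively, it erases its choice and continues.
\item It enables a sensor for each index bit in turn. It records the bit by a transition that has the corresponding literal as a precondition.
\item It chooses a literal $\lambda$ of the indexed clause, runs test $\lambda$, and enables sensors for the individual literals of $\varphi_\lambda$. It may declare success with the negation of one of these literals as a precondition.
\end{itemize}
The claims about size follow from the two encodings of controllers, since $N\le|D|^h$.

View a truth assignment $\tau$ as a set of literals. Let the agent choose these literals in the first phase and use each sensor. After a positive answer it declares success. Let $K_\tau$ be its knowledge state at the end of the phase if all answers are negative. Every test in $\tau$ fails in every world of $K_\tau$. If $\tau$ satisfies $\Psi$, the agent therefore succeeds by choosing a literal of $\tau$ in the third phase and sensing the literals of its condition.

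Conversely, follow a solution along the negative answers in the first phase. If $\lambda$ is its first choice, then $s_{\neg\lambda}$ remains possible throughout the phase and fails each of its tests. So success cannot be declared, and the solution reaches the second phase. Let $\tau$ be the consistent set of literals that were both chosen and sensed. Every $s_\lambda$ with $\lambda\notin\tau$ is still possible, together with every index. If such a $\lambda$ is chosen in the third phase, success can never be declared on the branch that contains $s_\lambda$. Hence every clause meets $\tau$. This proves (1) and (2).

In (3), some plan succeeds from each $K_\tau$. Suppose that one plan succeeds from both $K_\tau$ and $K_{\tau'}$, where $\tau$ and $\tau'$ differ at $X_i$. The control fluents agree in the two states, and only index fluents are sensed before the choice in the third phase. On an index of the clause $X_i\vee\neg X_i$, the plan therefore chooses the same literal in both cases. This literal is missing from $\tau$ or from $\tau'$, which contradicts the previous paragraph. By soundness, the extension of a p-state in $\RR^*(c)$ contains at most one $K_\tau$. Completeness then requires $2^{N'}$ p-states.
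\end{proof}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:mv}
For type II, there are at most $2^{n^{O(1)}}$ term functions of $n$ variables, and $\kappa(n)\le n^{O(1)}\MV_m(n^{O(1)})$.
\end{lemma}

\begin{proof}
The first claim follows from Theorem~\ref{thm:structure}. It gives a description of polynomial size for $F$ in (\ref{eq:K}), so it remains to describe $S$.

By the same theorem, each observation is a condition on boundedly many functions $Q_1,\dots,Q_r$ of bounded degree over fields $\FF_p$ with $p\in\Pi$. It is thus a conjunction of conditions $(Q_1,\dots,Q_r)\ne(c_1,\dots,c_r)$. For each $p$, form $1-\prod_j(1-(Q_j-c_j)^{p-1})$, with $j$ ranging over the functions into $\FF_p$. Combine these polynomials coefficientwise by the Chinese remainder theorem. The condition becomes $R\ne0$ for a polynomial $R$ of bounded degree over $\ZZ_m$.

So $S$ is an intersection of sets $\{R_i\ne0\}$, and we may take the intersection to be irredundant. For each $i$ there is then a world $s_i$ such that $R_j(s_i)=0$ exactly when $j=i$. The coefficient vectors of the $R_j$ and the vectors of monomial values at the $s_i$ form a matching vector family of dimension $n^{O(1)}$. This bounds the number of the $R_i$, and each of them takes $n^{O(1)}$ bits.
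\end{proof}

\begin{lemma}\label{lem:nexp}
For every language, $\kappa(n)\le2^{O(n)}$ and plan existence is in EXPSPACE. If there are at most $2^{n^{O(1)}}$ term functions of $n$ variables, plan existence is in NEXP.
\end{lemma}

\begin{proof}
A reachable knowledge state is a partial map from $D^n$ to $D^n$, which takes $2^{O(n)}$ bits. The algorithm of Proposition~\ref{prop:pspace} can run on this representation, with recursion depth at most $|D|^n$. This gives the known EXPSPACE bound \cite{Rintanen04}.

In a smallest solution no sensing action has an empty outcome, so there are at most $|D|^n$ branches. No tuple $F$ occurs twice within a run of non-sensing actions. Under the stated assumption the solution therefore has size $2^{n^{O(1)}}$, and it can be guessed and checked in exponential time.
\end{proof}

\subsection{The Trichotomy}

Let $\mathrm{NQ}=\bigcup_c\mathrm{NTIME}(2^{c\log^2\nu/\log\log\nu})$, where $\nu$ is the input length. Hardness refers to polynomial-time many-one reductions.

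\begin{theorem}[Trichotomy]\label{thm:main}
Let $\LL$ be a finite effect language on a finite set $D$, and let $w\ge2$. Exactly one of the following holds.
\begin{enumerate}[(I)]
\item $\LL$ has type I. Then $\rho(n)\le\kappa(n)\le n^{O(1)}$, and plan existence is PSPACE-complete.
\item $\LL$ has type II. Then
\[
\exp\bigl(\Omega(\log^2n/\log\log n)\bigr)\le\rho(n)\le\kappa(n)\le n^{O(1)}\,\MV_m(n^{O(1)}).
\]
If $w\ge|\Pi|$, then also $\rho(n)\ge\lfloor\MV_m(\Omega(n))/2\rfloor$. Plan existence is NQ-hard and lies in NEXP.
\item $\LL$ has type III. Then $\rho(n)$ and $\kappa(n)$ are $2^{\Theta(n)}$. Plan existence is NEXP-hard and lies in EXPSPACE.
\end{enumerate}
The upper bounds allow arbitrary initial formulas, and the lower bounds hold for conjunctions of literals. The conclusions in (I) and (III) also hold for $w=1$.
\end{theorem}

\begin{proof}
Part (I) is Lemma~\ref{lem:prog} and Proposition~\ref{prop:pspace}. The other upper bounds are Lemmas~\ref{lem:mv} and~\ref{lem:nexp}. The lower bounds on $\rho$ follow from Lemma~\ref{lem:memory}(3) and the three families of Lemma~\ref{lem:tests}. For the second family, take $\ell$ to be a small constant times $(\log n/\log\log n)^2$. The problem then has at most $n$ fluents, and $\log N=\Omega(\log^2n/\log\log n)$.

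For hardness, consider a nondeterministic machine with time bound $T(\nu)$. The Cook--Levin construction gives a CNF formula of size $T^{O(1)}$ that is satisfiable exactly when the machine accepts. For the time bounds considered here, its clauses can be printed in space $\nu^{O(1)}$. If $T=2^{\nu^c}$, the first test family is large enough with $\ell=\nu^{O(1)}$. If $T=2^{c\log^2\nu/\log\log\nu}$, the second is large enough when $\ell$ is a large constant times $(\log\nu/\log\log\nu)^2$. In both cases $h=\nu^{O(1)}$, and Lemma~\ref{lem:memory}(1) gives the reduction.
\end{proof}

\begin{corollary}\label{cor:iff}
For $w\ge2$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\LL$ has type I.
\item $\rho$ is polynomially bounded.
\item $\kappa$ is polynomially bounded.
\item Every solvable problem has a solution with $n^{O(1)}$ sensing actions on each branch.
\end{enumerate}
Unless $\mathrm{NQ}\subseteq\mathrm{PSPACE}$, they are also equivalent to plan existence being in PSPACE.
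\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}. For (iv), use Proposition~\ref{prop:pspace} and Lemma~\ref{lem:memory}(2).
\end{proof}

\begin{example}[The Locksmith -- concluded]\label{ex:mid}
Let $D$ be the disjoint union of $\ZZ_2$ and $\ZZ_3$. Let $\LL$ consist of the two additions, each reading an argument from the other part as zero. Then $\Pi\supseteq\{2,3\}$. Every compound term is an affine form, modulo $2$ or modulo $3$, in the indicators $[x_i=c]$.

For $w=1$, each observation is an equation of bounded degree over $\FF_2$ or $\FF_3$. Two bases record them all, so $\kappa$ is polynomial. The assumption $w\ge2$ in Corollary~\ref{cor:iff} therefore cannot be dropped.

For $w=2$, the only other observations concern one form of each kind. In the proof of Lemma~\ref{lem:mv} they give polynomials $R$ of degree one. Hence $\kappa(n)\le n^{O(1)}\MV_6(O(n))$. Bhowmick, Dvir, and Lovett \cite{BDL} showed that $\MV_m(r)\le2^{O(r/\log r)}$ for fixed $m$, assuming a conjecture that was later proved in \cite{GGMT}. So for this language $\rho$ and $\kappa$ are superpolynomial and at most $2^{O(n/\log n)}$. Growth strictly between polynomial and exponential does occur.
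\end{example}

\subsection{Binary Domains}

\begin{theorem}[Binary Domains]\label{thm:binary}
Let $D=\{0,1\}$ and $w\ge1$. Count constants and single variables as both conjunctions and disjunctions.
\begin{enumerate}[(1)]
\item If all operations in $\LL$ are affine over $\FF_2$, then $\LL$ has type I and plan existence is PSPACE-complete.
\item Otherwise, if all operations are conjunctions of variables, or all are disjunctions of variables, plan existence is NEXP-complete.
\item In all other cases, plan existence is EXPSPACE-complete.
\end{enumerate}
In cases (2) and (3), $\rho(n)=2^{\Theta(n)}$.
\end{theorem}

\begin{proof}
Affine terms have degree one, which gives (1). By Post's classification \cite{Post}, a non-affine clone that contains both constants consists of the conjunctions, the disjunctions, the monotone functions, or all functions. Each of these clones has a latch, $y\wedge z$ or $y\vee z$, so Theorem~\ref{thm:main}(III) applies. In the first two there are only $2^n+1$ term functions, and Lemma~\ref{lem:nexp} gives (2).

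In (3), both $\wedge$ and $\vee$ are terms. We simulate a deterministic machine with $2^\ell$ binary tape cells, storing one cell in each world as in \cite{Rintanen04}. The hidden fluents are $b_{i,0},b_{i,1}$ for $1\le i\le\ell$. For each $i$, the controller computes $b_{i,0}\wedge b_{i,1}$ and $b_{i,0}\vee b_{i,1}$ and enables sensors for them. It can declare success if the first is known to be $1$ or the second is known to be $0$. It can continue if they are known to be $0$ and $1$, respectively. No sensor is enabled after this phase.

On the branch that continues, there is exactly one world for each address $u\in\{0,1\}^\ell$, namely the one in which all $b_{i,u_i}$ are true. The term $\mathit{In}_u=\bigwedge_ib_{i,u_i}$ is true only in that world, and $\mathit{Out}_u=\bigvee_ib_{i,1-u_i}$ is false only there. Cell $u$ is the value, in world $u$, of a fluent $\mu$ that is initially $0$.

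The controller keeps the state of the machine and the address of its head. It writes $1$ by $\mu:=\mu\vee\mathit{In}_u$ and writes $0$ by $\mu:=\mu\wedge\mathit{Out}_u$. To read $0$, it computes $\mu\wedge\mathit{In}_u$ and requires the result to be $0$. To read $1$, it computes $\mu\vee\mathit{Out}_u$ and requires the result to be $1$. Exactly the correct read is executable. The controller writes the input, runs the machine, and declares success if it accepts. Taking $\ell$ polynomial in the input length proves EXPSPACE-hardness.
\end{proof}

\section{Related Work}\label{sec:rel}

Formula-based regression handles sensing actions \cite{SL,SB} and general conditional effects \cite{Rintanen08}, and it has been used to track beliefs \cite{BS}. Its formulas may grow with the plan. The state-based regression of \cite{TBS} avoids this growth for STRIPS effects. Section~\ref{sec:reg} extends it to type I. The use of vector spaces of polynomials as weakest preconditions comes from program analysis \cite{MOS}.

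Amir and Russell \cite{AR} identified classes of domains in which belief states stay compact indefinitely. Palacios and Geffner \cite{PG} and Bonet and Geffner \cite{BG} bound the cost of exact reasoning by width parameters of the individual problem. These results give sufficient conditions. Ours concerns the effect language, places no limit on how many fluents interact, and is also necessary. The closest analogue that we know is the theory of few subpowers \cite{BIMMVW}, which characterizes the constraint languages that define only $2^{n^{O(1)}}$ relations of arity $n$.

Plan existence is PSPACE-complete in classical domains \cite{Bylander}. It is EXPSPACE-complete for conformant planning \cite{HJ} and for deterministic planning with partial observability \cite{Rintanen04}. The NP bound discussed in \cite{TBS} goes back to \cite{BKT} and concerns plans of polynomial size. We are not aware of an earlier classification of planning with sensing by its deterministic effect operations.

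Several of our algebraic tools have known sources. Twins were used to count term functions by Kearnes \cite{Kearnes}, for congruence modular varieties, and by Kearnes and Kiss \cite{KK}, for strongly nilpotent algebras. Barrington, Straubing, and Th\'erien \cite{BST} showed that programs over nilpotent groups have bounded degree and that other groups compute conjunctions. The constructions in Lemma~\ref{lem:gates} follow their ideas. Almeida, Margolis, Steinberg, and Volkov \cite{AMSV} described the radical of a finite semigroup in characteristic $p$ and applied it to word languages. The passage from paths to trees in Theorem~\ref{thm:degree} follows the classical argument that an algebra is nilpotent when its multiplication algebra is \cite{Schafer}. Theorems~\ref{thm:degree} and~\ref{thm:structure} apply to arbitrary finite sets of operations, with no group structure or modularity assumed. The superpolynomial families in Lemma~\ref{lem:tests}(2) are those of Grolmusz \cite{Grolmusz}, based on the polynomials of Barrington, Beigel, and Rudich \cite{BBR}.

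\section{Conclusion, Discussion, and Future Work}\label{sec:conc}

For finite languages of deterministic effects and sensors of fixed width at least two, we have determined how far state-based regression with small states can be extended. Disjunctive initial states never force large states. Conditional effects force them exactly when they express a latch or counters for two different primes. For binary fluents, only the affine effects avoid both.

Three questions remain open here. First, the growth of $\MV_m$ for composite $m$ is not known. Our upper bound for type II therefore does not show that all languages of that type need only $2^{o(n)}$ bits, although Example~\ref{ex:mid} gives one that does. Second, for more than two values we have not determined the exact complexity of plan existence within types II and III. Third, when only single fluents can be sensed, some languages of type II admit states of polynomial size, and we have not characterized them.

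\end{document}
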